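# Sharp Stability of Diffusion Decoders for Dataset Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

Disentangled dataset distillation clusters a noised data distribution and decodes the centers with a reverse diffusion. Tan and Slade proved that this decoder is stable in Wasserstein distance for data supported in a ball of radius $R$. Their constant grows like $e^{R^2/\delta}$ when the diffusion is run from time $T$ back to time $\delta$. We determine the best constant. When the error is measured from the true noised distribution, the constant has order $\delta/T+(1-\delta/T)\,n/\log(2+n)$, where $n=\min\{d,R^2/T\}$. In particular, stability holds for every distribution on $\mathbb R^d$, without early stopping, with a constant of optimal order $d/\log d$. For two arbitrary initializations and bounded data, we find the exact constant in every Wasserstein distance $W_p$, $1\le p\le\infty$. As consequences, the consistency rate $K^{-1/d}$ for $K$ distilled points extends to unbounded data, and improves to $K^{-2/d}$ for bounded data.

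## 1 Introduction

Dataset distillation replaces a large training set with a few synthetic examples (Wang et al., 2018). One scalable approach encodes the data, clusters the encodings, and passes the centers through a diffusion model (Su et al., 2024). Tan and Slade (2025) identified the clustering step with optimal quantization. Consistency of the method then depends on how much the reverse diffusion can amplify an error in its initial distribution.

### 1.1 Stability through coupling

Let the data distribution $\mu$ be supported in a ball of radius $R$. Run its reverse diffusion from two distributions $\mu_T,\nu_T$ at time $T$ back to time $\delta>0$. Theorem 1 of Tan and Slade states that every $L$-Lipschitz $f$ satisfies
$$
|\mathbb E_{\mu_\delta}f-\mathbb E_{\nu_\delta}f|\le C\,L\,W_2(\mu_T,\nu_T). \tag{1}
$$
For Brownian noising, their proof gives $C=(\delta/T)\exp\big(R^2(1/\delta-1/T)\big)$. It drives two trajectories with the same noise and applies Grönwall's inequality.

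Similar exponential factors occur in the bounds for compactly supported data of De Bortoli (2022), Beyler and Bach (2025) and Hiro (2026), which also cover score and discretization errors. Further stability results assume more about the data, such as weak log-concavity (Gentiloni-Silveri and Ocello, 2025) or conditions that yield a Lyapunov function (Strasman et al., 2026). The data-processing bound of Pidstrigach (2022) requires an absolutely continuous initialization, so it does not apply to quantizers.

### 1.2 Stability through the posterior

The reverse diffusion can also be viewed as a sampler for the posterior of the data given a noisy observation. Dolera and Mainini (2023) study Wasserstein regularity of posterior kernels using Poincaré constants.

The work closest to our first theorem is Gao and Jiao (2026). For arbitrary data at unit noise, they show that the expected squared Frobenius norm of the posterior covariance is $O(d^{3/2})$. They deduce that the posterior mean extends analytically to radius of order $(\log d)/\sqrt d$ around a typical observation, and they prove sharpness with a mixture of a Gaussian and point masses. Our logarithmic gain comes from the same mechanism, and our example is a mixture of the same kind. To obtain (1), we must control the whole posterior law under displacements of every size, including those from atypical observations.

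Our contributions are the following.

1. We remove both compact support and early stopping from (1) when $\mu_T$ is the true noised distribution, as it is in distillation. Theorem 1 determines the best constant up to absolute factors, jointly in $\delta,T,R$ and $d$.
2. For two arbitrary initializations, Theorem 2 gives the exact constant in every $W_p$. In (1) it equals $\delta/T+(1-\delta/T)R^2/T$. For every $p>1$, exponential growth in $R^2/\delta$ is unavoidable, and its rate is $(1-1/p)/2$.
3. Corollary 1 doubles the exponent in the consistency rate of Tan and Slade, for the same quantizers under the same hypotheses. It also extends their rate to unbounded data.

Section 2 collects background and Section 3 states the results. The proofs are in the appendices.

## 2 Background

For probability measures on $\mathbb R^d$ and $p\in[1,\infty]$, let $W_p(\nu,\nu')\in[0,\infty]$ be the infimum of $\|Y-Y'\|_{L^p}$ over couplings. If $f$ is $L$-Lipschitz, integrable and possibly vector-valued, then $|\mathbb E_\nu f-\mathbb E_{\nu'}f|\le LW_1(\nu,\nu')$. By Kantorovich duality, (1) is therefore the statement $W_1(\mu_\delta,\nu_\delta)\le CW_2(\mu_T,\nu_T)$.

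We write $\mathsf D_x$ for the point mass at $x$ and $g_t$ for the density of $N(0,tI)$. The standard normal density on $\mathbb R$ is $\phi$, and $p'$ is the exponent conjugate to $p$. From now on, $c$ and $C$ are positive absolute constants that may change between lines, with any dependence shown by a subscript.

### 2.1 Optimal quantization

Let $Y$ have a density and a finite second moment. An optimal quantizer at level $K$ is a set of $K$ points minimizing $e_K^2=\mathbb E|Y-\hat Y|^2$, where $\hat Y$ is the point of the set nearest to $Y$. The law of $\hat Y$ weights each point by the mass of its Voronoi cell.

**Proposition 1** (Graf and Luschgy, 2000; Pagès, 2015). *Optimal quantizers exist and satisfy $\mathbb E[Y\mid\hat Y]=\hat Y$. Moreover $e_K\to0$, and $e_K=O(K^{-1/d})$ if $\mathbb E|Y|^{2+\varepsilon}<\infty$ for some $\varepsilon>0$.*

### 2.2 Score-based diffusion

Let $\mu$ be any probability measure on $\mathbb R^d$. Under Brownian noising $dx=dW$, its marginal $\mu_t$ has density $p_t=\mu*g_t$ for $t>0$. The reverse diffusion is
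$$
dY_u=\nabla\log p_{T-u}(Y_u)\,du+dW_u,\qquad 0\le u<T. \tag{2}
$$
For $0\le\delta<T$, set
$$
a=\frac\delta T,\qquad b=1-a,\qquad s=\sqrt{b\delta},\qquad \pi_y(dx)=\frac{g_T(y-x)\,\mu(dx)}{p_T(y)}.
$$
The following representation is standard. Appendix A recalls its proof.

**Proposition 2.** *From every starting point $y$, equation (2) has a unique solution, which extends continuously to $u=T$. The law $P_y$ of $Y_{T-\delta}$ is the law of*
$$
V=ay+bX+sG,\qquad X\sim\pi_y,\quad G\sim N(0,I)\text{ independent}. \tag{3}
$$
*Equivalently, $P_y(dx)=g_{T-\delta}(y-x)\,\mu_\delta(dx)/p_T(y)$.*

An initialization $\nu_T$ is decoded to $\nu_\delta=\int P_y\,\nu_T(dy)$, and the true marginal $\mu_T$ is decoded to $\mu_\delta$. We write $Pf(y)=\int f\,dP_y$. For any coupling $(Y,Y')$ of two initializations, convexity of transport costs (Villani, 2009, Theorem 4.8) gives
$$
W_p(\nu_\delta,\nu'_\delta)\le\|W_p(P_Y,P_{Y'})\|_{L^p}. \tag{4}
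$$

**Remark 1.** The Ornstein–Uhlenbeck process $dx=-\tfrac12x\,dt+dW$ equals $e^{-t/2}$ times the Brownian process at time $e^t-1$. The same change of variables relates the reverse processes. Both theorems below, including their lower bounds, therefore transfer to it: replace $(\delta,T)$ by $(e^\delta-1,e^T-1)$ and multiply the constant by $e^{(T-\delta)/2}$. Rates in $K$ are unchanged.

## 3 Sharp Stability of the Decoder

For $R\in(0,\infty]$, let $\mathcal M_R$ be the set of probability measures on $\mathbb R^d$ whose support has diameter at most $2R$. Thus $\mathcal M_\infty$ contains every probability measure. All our lower bounds use data in the centered ball of radius $R$, so they also apply to the class considered by Tan and Slade.

**Theorem 1.** *Let $d\ge1$, $0\le\delta<T$, $R\in(0,\infty]$ and $q\in(1,\infty]$. Let $S_q$ be the smallest constant such that*
$$
W_1(\mu_\delta,\nu_\delta)\le S_q\,W_q(\mu_T,\nu_T)
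$$
*for every $\mu\in\mathcal M_R$, with forward marginals $\mu_t$, and every initialization $\nu_T$. With $n=\min\{d,R^2/T\}$,*
$$
c\left(a+\frac{b\,n}{\log(2+n)}\right)\le S_q\le a+C_q\,\frac{b\,n}{\log(2+n)}.
$$
*In particular, for every data distribution, every $\nu_T$ and every $\delta\in[0,T)$,*
$$
W_1(\mu_\delta,\nu_\delta)\le\frac{C\,d}{\log(2+d)}\,W_2(\mu_T,\nu_T). \tag{5}
$$

The decoder can be arbitrarily sensitive at points between distant modes. Inequality (5) holds because the true marginal puts little mass near such points. When both initializations are arbitrary, they can concentrate there, and the constant must depend on $R$. In that case we compute it exactly. For $r>0$, define
$$
\rho_r(z)=\frac{\phi(z-r)+\phi(z+r)}2,\qquad J_r(z)=\int_{-r}^r\phi(z-t)\,dt,\qquad M_r=\frac{rJ_r}{2\rho_r}.
$$
The function $1+M_r$ is the Stein kernel of the mixture $\rho_r$.

**Theorem 2.** *Let $d\ge1$, $0<\delta<T$, $0<R<\infty$ and $p\in[1,\infty]$. Put $r=R\sqrt{1/\delta-1/T}$. For every $\mu\in\mathcal M_R$ and all initializations $\nu_T,\nu_T'$,*
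$$
W_p(\nu_\delta,\nu'_\delta)\le\Gamma_p\,W_p(\nu_T,\nu'_T),\qquad \Gamma_p=a\,\|1+M_r\|_{L^p(\rho_r)}. \tag{6}
$$
*For $\mu=\frac12(\mathsf D_{Re_1}+\mathsf D_{-Re_1})$, no smaller constant works, even if both initializations are point masses. Moreover,*
$$
\Gamma_1=a(1+r^2)=a+\frac{bR^2}T,\qquad \Gamma_\infty=a\Big(1+re^{r^2/2}\int_0^re^{-t^2/2}dt\Big),
$$
*and $\log(\Gamma_p/a)=(1-1/p)\,r^2/2+O(\log r)$ as $r\to\infty$. At $\delta=0$, the best constant is $R^2/T$ for $p=1$ and is infinite for $p>1$.*

All Wasserstein distances agree on point masses, so $\Gamma_1$ is also the best constant in (1) for two arbitrary initializations. The earlier constant is $ae^{r^2}$. For $R=T=1$ and $\delta=0.01$, it is about $10^{41}$, whereas $\Gamma_1=1$.

The case $p=1$ is elementary. For $p>1$, the main step is to show that equal weights are extremal among two-point distributions.

**Remark 2.** The restriction $q>1$ in Theorem 1 is necessary. For the two-point data in Theorem 2, the first coordinate of $P_y$ has mean
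$$
ay_1+bR\tanh(Ry_1/T), \tag{7}
$$
whose slope at $0$ is $a+bR^2/T$. Shifting only the part of $\mu_T$ near the origin shows that $S_1=a+bR^2/T$, which is unbounded in $R$.

### 3.1 Consistency of distilled datasets

**Corollary 1.** *Let $\mu$ have a finite second moment. Let $\nu_T^{(K)}$ be the weighted optimal quantizer of $\mu_T$ at level $K$, with error $e_K$, and let $0\le\delta<T$.*

1. *We have $W_1(\mu_\delta,\nu_\delta^{(K)})\le Cd\,e_K/\log(2+d)\to0$. If $\mu$ has a finite moment of order greater than two, the rate is $O(K^{-1/d})$, uniformly in $\delta$.*
2. *If $\mu\in\mathcal M_R$ with $R<\infty$, then*
$$
W_1(\mu_\delta,\nu_\delta^{(K)})\le\frac{(\delta+bR^2)^{3/2}}{T^2\sqrt b}\,e_K^2=O(K^{-2/d}).
$$
3. *For every $\delta\in(0,T)$, the exponent $2/d$ for these quantizers cannot be improved over $\mathcal M_R$.*

Part 2 uses the classical second-order cubature bound for stationary quantizers (Pagès, 2015). That bound requires a smooth integrand, and the decoder makes $Pf$ smooth even when $f$ is only Lipschitz. As in Tan and Slade, $\nu_\delta^{(K)}$ is the law of the decoder's output. Drawing one image per center adds a sampling error that is not covered here.

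## 4 Conclusion

Around the true noised distribution, diffusion decoding is stable for all data, and we have found the order of the best constant in every parameter. For arbitrary initializations and bounded data, two equally weighted points are the worst case in every dimension and every $W_p$.

These results assume the exact score and continuous time. Extending (5) to learned scores remains open, as does finding its leading constant.

## A Proof of Proposition 2

Draw $X\sim\pi_y$, and then a Brownian bridge from $y$ to $X$ on $[0,T]$. Up to time $u<T$, the density of this process with respect to a Brownian motion $B$ started at $y$ is
$$
\int\frac{g_{T-u}(B_u-x)}{g_T(y-x)}\,\pi_y(dx)=\frac{p_{T-u}(B_u)}{p_T(y)}.
$$
By Itô's formula and Girsanov's theorem, the process solves (2). The drift is smooth on $[0,T)\times\mathbb R^d$, so the solution is unique. The marginal of a bridge gives (3), and the displayed density gives the second formula. ∎

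## B Proof of Theorem 1

By scaling, take $T=1$. Let $Y=X+Z$, where $X\sim\mu$ and $Z\sim N(0,I)$ are independent. Let $\bar x(y)$ and $\Sigma(y)$ be the mean and covariance of $\pi_y$, so that $\nabla\bar x=\Sigma$. For $h\in\mathbb R^d$,
$$
\frac{d\pi_{y+h}}{d\pi_y}=\frac{e^{\xi}}{\int e^\xi d\pi_y},\qquad \xi(x)=\langle h,x-\bar x(y)\rangle,\qquad \int e^\xi d\pi_y\ge1, \tag{8}
$$
where the last bound is Jensen's inequality.

### B.1 Upper bound

**Lemma 1.** *Suppose $n\ge1$. There is a function $\Theta\ge\sqrt n$, with $\|\Theta(Y)\|_{L^k}\le C_k\sqrt n$ for all $k<\infty$, such that the following hold for all $y,h$ and $t\ge0$.*

1. *$\pi_y\big(|x-\bar x(y)|>2\Theta(y)+2\sqrt t\big)\le e^{-t}$ and $\operatorname{tr}\Sigma(y)\le2\Theta(y)^2$.*
2. *$W_1(\pi_y,\pi_{y+h})\le2\Theta(y)+4|h|$.*
3. *$\mathbb E\|\Sigma(Y)\|_F^2\le5n^{3/2}$.*

For $n=d$, the order in part 3 is due to Gao and Jiao (2026, Proposition 5.1). We include a proof.

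*Proof.* **Case $n=R^2$.** Take $\Theta=R$. Parts 1 and 2 follow from the diameter bound. For part 3, translate so that $|X|\le2R$. Gaussian integration by parts, followed by conditioning on $Y$, gives
$$
\mathbb E\big[\langle X,Z\rangle|X-\bar x(Y)|^2\big]=-2\,\mathbb E\langle X-\bar x(Y),\Sigma(Y)X\rangle=-2\,\mathbb E\|\Sigma(Y)\|_F^2.
$$
The left side has absolute value at most $8R^3$.

**Case $n=d$.** Take
$$
\Theta(y)^2=d+4\log\int e^{|x-y|^2/4}\,\pi_y(dx).
$$
The integral is at most $1/p_1(y)\le C_\mu e^{|y|^2}$, so $\Theta$ grows at most linearly. Also
$$
\mathbb Ee^{\Theta(Y)^2/4}=e^{d/4}\,\mathbb Ee^{|Z|^2/4}=e^{d/4}2^{d/2}.
$$
Hence $\mathbb P(\Theta(Y)^2>3d+4t)\le e^{-t}$, which gives the moment bounds.

Jensen's and Markov's inequalities give
$$
\int|x-y|^2d\pi_y\le\Theta(y)^2,\qquad \pi_y\big(|x-y|^2>\Theta(y)^2+4t\big)\le e^{-t}.
$$
In particular $|\bar x(y)-y|\le\Theta(y)$, and part 1 follows.

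For part 2, let $Q^2=\int|x-y|^2d\pi_{y+h}$. By (8),
$$
\mathrm{KL}(\pi_{y+h}\|\pi_y)\le\langle h,\bar x(y+h)-\bar x(y)\rangle\le|h|\,(Q+\Theta(y)).
$$
The Donsker–Varadhan inequality, applied to $|x-y|^2/4$, gives $Q^2\le\Theta(y)^2+4|h|(Q+\Theta(y))$. Thus $Q\le\Theta(y)+4|h|$. The triangle inequality through $\mathsf D_y$ proves part 2.

For part 3, integrate by parts twice in $Z$:
$$
\mathbb E\big[(|Z|^2-d)|X-\bar x(Y)|^2\big]=2\,\mathbb E\|\Sigma(Y)\|_F^2-2\,\mathbb E\langle X-\bar x(Y),\Delta\bar x(Y)\rangle.
$$
This is justified because the first two derivatives of $\bar x$ are centered posterior moments, bounded by $C_d\Theta^3$ by part 1. The last term vanishes on conditioning on $Y$. Since $X-\bar x(Y)=\mathbb E[Z\mid Y]-Z$, its $L^4$ norm is at most $2(d(d+2))^{1/4}$. Cauchy–Schwarz now gives
$$
\mathbb E\|\Sigma(Y)\|_F^2\le2\sqrt{2d}\sqrt{d(d+2)}\le5d^{3/2}.\qquad∎
$$

**Lemma 2.** *If $n\ge1$ and $|h|\le1$, then*
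$$
W_1(\pi_y,\pi_{y+h})\le C|h|\,\Theta(y)^{3/2}\,\|\Sigma(y)\|_{\rm op}^{1/4}\,e^{2|h|\Theta(y)}.
$$

*Proof.* We omit the argument $y$ and take norms in $L^2(\pi_y)$. Kantorovich duality, Cauchy–Schwarz and (8) give
$$
W_1(\pi_y,\pi_{y+h})\le\int|x-\bar x|\,\Big|\frac{d\pi_{y+h}}{d\pi_y}-1\Big|\,d\pi_y\le\sqrt2\,\Theta\operatorname{Var}(e^\xi)^{1/2}\le\sqrt2\,\Theta\,\|e^\xi-1\|.
$$
Since $|e^\xi-1|\le|\xi|e^{|\xi|}$, we have $\|e^\xi-1\|^2\le\|\xi\|\,\|\xi e^{2|\xi|}\|$. The first factor is at most $|h|\|\Sigma\|_{\rm op}^{1/2}$. By Lemma 1, $|\xi|$ is stochastically dominated by $2|h|(\Theta+\sqrt E)$, where $E$ is a standard exponential variable. The second factor is therefore at most $C|h|\Theta e^{4|h|\Theta}$. ∎

*Proof of the upper bound.* If $n<1$, then $n=R^2$. Theorem 2, whose proof is independent of this appendix, then gives $S_q\le a+bn$, which suffices.

Now let $n\ge1$. Since $W_q$ increases with $q$, we may assume $q'\ge4$. Put $\alpha=1/q'$ and $\ell=\frac\alpha{16}\log(2+n)$, so that $\ell/\Theta\le1$.

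For $|h|\le\ell/\Theta(y)$, use Lemma 2 together with $\|\Sigma\|_{\rm op}\le2\Theta^2$. For larger $h$, use part 2 of Lemma 1. This gives $W_1(\pi_y,\pi_{y+h})\le H(y)|h|$ for every $h$, where
$$
H=C(2+n)^{\alpha/8}\,\Theta^{2-2\alpha}\|\Sigma\|_{\rm op}^{\alpha}+\frac{2\Theta^2}{\ell}+4.
$$
By Hölder's inequality and Lemma 1,
$$
\big\|\Theta^{2-2\alpha}\|\Sigma\|_{\rm op}^\alpha\big\|_{L^{q'}(\mu_1)}\le\|\Theta^{2-2\alpha}\|_{L^{2q'}(\mu_1)}\big(\mathbb E\|\Sigma(Y)\|_F^2\big)^{\alpha/2}\le C_qn^{1-\alpha/4}.
$$
Consequently,
$$
\|H(Y)\|_{L^{q'}}\le C_q\Big(n^{1-\alpha/8}+\frac n{\log(2+n)}\Big)\le \frac{C_q\,n}{\log(2+n)}.
$$

By (3), $W_1(P_y,P_{y'})\le(a+bH(y))|y-y'|$. For any coupling $(Y,Y')$ of $\mu_1$ and $\nu_1$, inequality (4) and Hölder's inequality give
$$
W_1(\mu_\delta,\nu_\delta)\le\big(a+b\|H(Y)\|_{L^{q'}}\big)\|Y-Y'\|_{L^q}.
$$
Taking the infimum over couplings finishes the proof. ∎

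### B.2 Lower bound

Since $S_q\ge S_\infty$, it suffices to treat $q=\infty$. For large $n$, we add a finite set of atoms to the uniform measure on a sphere. A displacement of order $(\log n)/\sqrt n$ will make the posterior concentrate on one atom.

**Step 1.** (*Bounded $n$.*) Take symmetric two-point data at $\pm R_0e_1$, where $R_0=\min\{R,1\}$. Let $\nu_1$ be the translate of $\mu_1$ by $he_1$. Comparing means using (7) and letting $h\to0$ gives
$$
S_\infty\ge a+bR_0^2\,\mathbb E\operatorname{sech}^2(R_0\langle Y,e_1\rangle)\ge a+cb\min\{n,1\}. \tag{9}
$$
This proves the bound when $n$ is below any fixed threshold.

From now on, $n$ exceeds a sufficiently large absolute constant, and $m=\lfloor n\rfloor-3$. We work in $\mathbb R^{m+3}$. The example embeds in $\mathbb R^d$ by padding the data with zeros, since the extra coordinates of an observation do not affect its posterior.

**Step 2.** (*Estimates on the sphere.*) Let $\sigma$ be uniform on the sphere of radius $\sqrt m\le R$. The cosine $\tau$ of the angle between a uniform direction and a fixed vector has density $\omega e^{\varphi(t)}$ on $(-1,1)$. Here $\varphi(t)=\frac m2\log(1-t^2)$ and $\omega=O(\sqrt m)$.

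Put $t_0=1/\sqrt2$ and $\gamma=\omega e^{\varphi(t_0)}\le1$. Since $\varphi'(t_0)=-\sqrt2m$ and $\varphi''\le-m$,
$$
\omega e^{\varphi(t)}\le\gamma\exp\big(-\sqrt2m(t-t_0)-\tfrac m2(t-t_0)^2\big).
$$
Also $|\varphi'|\le2m$ on $[t_0,t_0+1/m]$. Integration gives
$$
\mathbb P(\tau\ge t_0)\ge\frac\gamma{e^2m},\qquad \mathbb P(\tau\ge t_0+u)\le\frac\gamma me^{-mu}\quad(u\ge0). \tag{10}
$$
Multiplying the density bound by $e^{t\sqrt m|y|}$ and maximizing over $t$ gives
$$
\Lambda(y):=\int e^{\langle x,y\rangle}\sigma(dx)\le2\gamma\exp\Big(t_0\sqrt m\,|y|+\tfrac12\big(|y|-\sqrt{2m}\big)^2\Big). \tag{11}
$$

**Step 3.** (*Data and perturbation.*) Let $N=\lceil m^2/\gamma\rceil$, so that $m^2\le N\gamma\le2m^2$. Draw independent uniform unit vectors $\theta_1,\dots,\theta_N$, and set
$$
x_i=\sqrt m\,\theta_i,\qquad \mu=\Big(1-\frac1m\Big)\sigma+\frac1{mN}\sum_{i=1}^N\mathsf D_{x_i}.
$$
Put $\eta=24(\log m)/\sqrt m$ and $y^i=y+\eta\theta_i$. Define
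$$
E_i=\Big\{y:\ \big||y|-\sqrt{2m}\big|\le\sqrt{\log m},\ \ \langle y,\theta_i\rangle\ge t_0|y|\Big\}.
$$
For $y\in\bigcup_iE_i$, let $I=I(y)$ be the least $i$ with $y\in E_i$. Let $\nu_1$ be the image of $\mu_1$ under the map that sends such $y$ to $y^{I}$ and fixes all other points. Then $W_\infty(\mu_1,\nu_1)\le\eta$.

**Step 4.** (*The posterior concentrates on an atom.*) For $y\in E_i$,
$$
\langle x_i,y^i\rangle-t_0\sqrt m\,|y^i|\ge(1-t_0)\eta\sqrt m\ge6\log m,\qquad \tfrac12\big(|y^i|-\sqrt{2m}\big)^2\le\log m.
$$
By (11), $\Lambda(y^i)\le2\gamma m^{-5}e^{\langle x_i,y^i\rangle}$. All data points have the same norm, so $\pi_y(dx)\propto e^{\langle x,y\rangle}\mu(dx)$. Hence
$$
1-\pi_{y^i}(\{x_i\})\le mNe^{-\langle x_i,y^i\rangle}\Big[\Big(1-\frac1m\Big)\Lambda(y^i)+\frac1{mN}\sum_{j\ne i}e^{\langle x_j,y^i\rangle}\Big].
$$
The expectation of the bracket over $(\theta_j)_{j\ne i}$ is at most $\Lambda(y^i)$. The expectation of the right side is therefore at most $2N\gamma m^{-4}\le4m^{-2}$.

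Let $\tilde Y\sim\sigma*g_1$ be independent of the $\theta_i$. By (10), $\sum_i\mathbb P(\tilde Y\in E_i)\le2m$. Thus
$$
\mathbb E\sum_i\mathbf 1_{\{\tilde Y\in E_i\}}\big(1-\pi_{\tilde Y^i}(\{x_i\})\big)\le\frac8m.
$$

Since $\mathbb E(|\tilde Y|^2-2m)^2=6m+15$, the norm condition in $E_i$ fails with probability $O(1/\log m)$. By (10), all $N$ angle conditions fail with probability at most $e^{-m/e^2}$. It follows that
$$
\mathbb E\big[\mathbf 1_{\{\tilde Y\in\bigcup E_i\}}\,\pi_{\tilde Y^I}(\{x_I\})\big]\ge0.9.
$$
Fix directions $\theta_i$ for which this inequality holds conditionally.

Now draw $Y\sim\mu_1$, perturb it as in Step 3, and decode it by (3). Since $\mu_1\ge(1-1/m)\,\sigma*g_1$, the following event has probability at least $3/4$: the index $I(Y)$ exists, and the posterior draw equals $x_I$.

**Step 5.** (*A test function.*) Let $\Pi_i$ be the orthogonal projection onto $\theta_i^\perp$. Set
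$$
f_i(x)=\langle x,\theta_i\rangle-|\Pi_ix|,\qquad f=\max\{0,f_1,\dots,f_N\}.
$$
Then $f$ is $\sqrt2$-Lipschitz and $0\le f(x)\le|x|$.

On the event from Step 4, the number $u=\langle Y^I,\theta_I\rangle$ satisfies $u\ge|\Pi_IY^I|$ and $u\ge\sqrt m-\sqrt{\log m}$. Average over $G$ in (3), using $s^2=ab$:
$$
\mathbb E_Gf_I(V)\ge au+b\sqrt m-\sqrt{a^2u^2+ab(m+2)}\ge b\Big(\sqrt m-\frac{m+2}{2u}\Big)\ge\frac{b\sqrt m}3.
$$
Since $f\ge0$, we obtain $\mathbb E_{\nu_\delta}f\ge b\sqrt m/4$.

Next let $U\sim\sigma*N(0,\delta I)$, and put $\tau_i=\langle U,\theta_i\rangle/|U|$. The direction of $U$ is uniform and independent of $|U|$, and $\mathbb E|U|\le2\sqrt m$. The function $t-\sqrt{1-t^2}$ is convex, is nonpositive on $[-1,t_0]$, and equals $1$ at $t=1$. Therefore
$$
f(U)\le4|U|\,(\max_i\tau_i-t_0)_+.
$$
By (10) and a union bound,
$$
\mathbb E(\max_i\tau_i-t_0)_+\le\int_0^\infty\min\{1,2me^{-mt}\}\,dt=\frac{1+\log(2m)}m.
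$$
The noised atoms contribute at most $2\sqrt m/m$ to $\mathbb E_{\mu_\delta}f$. Hence $\mathbb E_{\mu_\delta}f\le C(\log m)/\sqrt m$, and
$$
S_\infty\ge\frac{\mathbb E_{\nu_\delta}f-\mathbb E_{\mu_\delta}f}{\sqrt2\,\eta}\ge\frac{c\,b\,m}{\log m}-C.
$$
By (9), we also have $S_\infty\ge\max\{a,c\}$. This absorbs the additive constant and completes the proof. ∎

## C Proof of Theorem 2

We use the Euclidean case of a duality theorem.

**Proposition 3** (Kuwada, 2010, Theorem 2.2). *Let $P$ be a Markov kernel on $\mathbb R^d$ with a positive continuous density. Let $p\in[1,\infty]$ and $\Gamma>0$. Then $P$ is $\Gamma$-Lipschitz on probability measures in $W_p$ if and only if*
$$
|\nabla Pf(y)|\le\Gamma\,\|\nabla f\|_{L^{p'}(P_y)}
$$
*for all $y$ and all bounded Lipschitz $f$. Gradient norms are understood as local slopes.*

The gradient bound will reduce to a comparison on the line. For $w\in(0,1)$, put
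$$
\rho_{r,w}(z)=w\phi(z-r)+(1-w)\phi(z+r),\qquad M_{r,w}=\frac{2r\,w(1-w)J_r}{\rho_{r,w}}.
$$
The choice $w=1/2$ recovers $\rho_r$ and $M_r$.

**Lemma 3.** *For $0<\tilde r\le r$, $w\in(0,1)$ and $p\in[1,\infty]$,*
$$
\|1+M_{\tilde r,w}\|_{L^p(\rho_{\tilde r,w})}\le\|1+M_r\|_{L^p(\rho_r)}.
$$
*Moreover, $M_r$ attains its maximum at $0$.*

*Proof.* For $1<p<\infty$ and $t\ge0$,
$$
(1+t)^p=1+pt+p(p-1)\int_0^\infty(1+\kappa)^{p-2}(t-\kappa)_+\,d\kappa.
$$
It therefore suffices to show, for each $\kappa>0$, that
$$
\Psi(r,w)=\int(M_{r,w}-\kappa)_+\,\rho_{r,w}\,dz
$$
is largest at $w=1/2$, and that $\Psi(r,1/2)$ increases with $r$. The linear term and the cases $p=1,\infty$ follow by limits.

**Step 1.** (*A factorization.*) Put $\beta=1-2w$ and $\psi(z)=z\coth(rz)$. Expanding the Gaussian densities gives
$$
\frac{\rho_{r,w}(z)}{J_r(z)}=\frac{\psi(z)-\beta z}{2\,\Omega_r(z)},\qquad \Omega_r(z)=\frac z{\sinh rz}\int_0^r\cosh(zt)\,e^{(r^2-t^2)/2}dt, \tag{12}
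$$
with values at $z=0$ defined by continuity. Integration by parts gives
$$
\Omega_r(z)=1+\int_0^r\frac{\sinh zt}{\sinh zr}\,t\,e^{(r^2-t^2)/2}dt. \tag{13}
$$
For $0<t<r$, the ratio in (13) decreases in $|z|$, because $x\coth x$ increases on $(0,\infty)$. So $\Omega_r$ is even and decreases in $|z|$. The same is then true of
$$
M_r(z)=r\,\Omega_r(z)\,\frac{\tanh rz}z, \tag{14}
$$
which proves the last assertion of the lemma.

**Step 2.** (*Monotonicity in the separation.*) Substitute $t\mapsto r-t$ in (13). For $z>0$, the integrand becomes
$$
\big(\cosh zt-\coth(zr)\sinh zt\big)\,(r-t)\,e^{rt-t^2/2}.
$$
Each factor is nonnegative and increases with $r\ge t$. By (14), $M_r(z)$ increases with $r$. So does $J_r(z)$, and hence so does
$$
\Psi(r,\tfrac12)=\frac r2\int(1-\kappa/M_r)_+\,J_r\,dz.
$$

**Step 3.** (*Differentiation in the weight.*) Fix $r$ and write $J=J_r$. By symmetry, it suffices to prove $\partial_w\Psi\ge0$ for $w<1/2$, where $0<\beta<1$. Define
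$$
\lambda=\frac{2r}\kappa,\qquad k_\pm(z)=\frac{\phi(z\mp r)}{J(z)},\qquad u=k_+-k_-=-\frac{J'}J,
$$
$$
h=\frac{\rho_{r,w}}{w(1-w)J}=\frac{k_+}{1-w}+\frac{k_-}w.
$$
The function $h$ is real analytic, and by (12) it tends to infinity as $|z|\to\infty$. So $\{h=\lambda\}$ is finite, and $\{h<\lambda\}$ is a finite union of bounded intervals.

We have $\Psi=\kappa\int(\lambda w(1-w)J-\rho_{r,w})_+\,dz$, and dominated convergence gives
$$
\partial_w\Psi=\kappa\int_{\{h<\lambda\}}(\lambda\beta-u)\,J\,dz.
$$
It remains to prove, for each component $(z_1,z_2)$ of $\{h<\lambda\}$, that
$$
J(z_1)-J(z_2)\le\lambda\beta\int_{z_1}^{z_2}J\,dz. \tag{15}
$$

**Step 4.** (*Proof of (15).*) The function $J$ is even and strictly decreasing in $|z|$. If $z_1+z_2\le0$, the left side of (15) is nonpositive. Assume therefore that $z_2>|z_1|$.

At the endpoints, (12) gives $\psi(z_i)-\beta z_i=2\lambda w(1-w)\Omega_r(z_i)$. Since $\Omega_r(z_2)\le\Omega_r(z_1)$,
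$$
\psi(z_2)-\psi(z_1)\le\beta(z_2-z_1). \tag{16}
$$

On $(|z_1|,z_2)$, Cauchy–Schwarz gives $(\sqrt{k_+}+\sqrt{k_-})^2\le h<\lambda$. Since $k_+/k_-=e^{2rz}$,
$$
u=(\sqrt{k_+}+\sqrt{k_-})^2\tanh\frac{rz}2\le\lambda\tanh\frac{rz}2\le\lambda\psi'(z).
$$
The last step holds because, for $z>0$,
$$
\psi'(z)=\coth rz-\frac{rz}{\sinh^2rz}\ge\coth rz-\frac1{\sinh rz}=\tanh\frac{rz}2.
$$
Now $u$ is odd and $\psi$ is even, so (16) yields
$$
\log\frac{J(z_1)}{J(z_2)}=\int_{|z_1|}^{z_2}u\,dz\le\lambda\beta(z_2-z_1).
$$

Finally, $J$ is log-concave, being the convolution of $\phi$ with the indicator of an interval. Bounding $\log J$ below by its chord gives
$$
\int_{z_1}^{z_2}J\,dz\ge(z_2-z_1)\,\frac{J(z_1)-J(z_2)}{\log J(z_1)-\log J(z_2)}\ge\frac{J(z_1)-J(z_2)}{\lambda\beta}.
$$
This is (15). ∎

*Proof of Theorem 2.* Fix $y$, a unit vector $v$ and a bounded Lipschitz function $f$. Let $\xi(x)=\langle v,x\rangle-\int\langle v,\cdot\rangle\,d\pi_y$. Differentiating (3) gives $\partial_vPf(y)=\mathcal A(\pi_y)$, where
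$$
\mathcal A(\pi)=\mathbb E_\pi\big[a\,\partial_vf(V)+T^{-1}\xi(X)f(V)\big].
$$
Here $\mathbb E_\pi$ means that $X\sim\pi$ and $V=ay+bX+sG$. We keep $\xi$ fixed, so $\mathcal A$ is linear in $\pi$.

**Step 1.** (*Reduction to two points.*) We use the decomposition of a centered law familiar from Skorokhod embedding. Let $\chi=\int\xi_+\,d\pi_y=\int\xi_-\,d\pi_y$. Then
$$
\pi_y=\pi_y|_{\{\xi=0\}}+\iint_{\xi(x)>0>\xi(x')}\frac{\xi(x)-\xi(x')}\chi\,\big[w\mathsf D_x+(1-w)\mathsf D_{x'}\big]\,\pi_y(dx)\,\pi_y(dx'),
$$
where $w=-\xi(x')/(\xi(x)-\xi(x'))$. The integral is omitted if $\chi=0$. Thus $\pi_y$ is a mixture of measures supported on at most two points of $\operatorname{supp}\mu$, and $\xi$ has mean zero under each of them.

**Step 2.** (*One component.*) Consider a component $\pi$ with weights $w$ and $1-w$ at $x_0\pm\ell e$, where $|e|=1$ and $\ell\le R$. Put $\tilde r=b\ell/s$, which is at most $bR/s=r$. Then
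$$
V=ay+bx_0+s(Ue+G^\perp),
$$
where $U\sim\rho_{\tilde r,w}$ and $G^\perp$ is an independent standard Gaussian on $e^\perp$.

Let $F(z)=\mathbb E_\pi[f(V)\mid U=z]$. Since $\xi$ has mean zero under $\pi$,
$$
\begin{aligned}
\mathbb E_\pi[\xi(X)f(V)]&=2\ell\,w(1-w)\langle v,e\rangle\int F(z)\big(\phi(z-\tilde r)-\phi(z+\tilde r)\big)\,dz\\
&=2\ell\,w(1-w)\langle v,e\rangle\int F'J_{\tilde r}\,dz.
\end{aligned}
$$
We have $F'(z)=s\,\mathbb E_\pi[\partial_ef(V)\mid U=z]$ almost everywhere, and $\ell s/T=a\tilde r$. Therefore
$$
\mathcal A(\pi)=a\,\mathbb E_\pi\big[\partial_vf(V)+\langle v,e\rangle M_{\tilde r,w}(U)\,\partial_ef(V)\big]. \tag{17}
$$
Hölder's inequality and Lemma 3 give
$$
|\mathcal A(\pi)|\le\Gamma_p\big(\mathbb E_\pi|\nabla f(V)|^{p'}\big)^{1/p'},
$$
with the essential supremum when $p'=\infty$. The same bound holds for a one-point component, since $\xi=0$ there and $\Gamma_p\ge a$.

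Averaging over the components and applying Jensen's inequality gives $|\partial_vPf(y)|\le\Gamma_p\|\nabla f\|_{L^{p'}(P_y)}$. Proposition 3 now proves (6).

**Step 3.** (*Optimality.*) Take $\mu=\frac12(\mathsf D_{Re_1}+\mathsf D_{-Re_1})$, $y=0$ and $v=e_1$. Let $f(x)=sF(x_1/s)$ with $F'\in C_c^\infty(\mathbb R)$. By (17),
$$
\partial_1Pf(0)=a\int(1+M_r)F'\rho_r\,dz,\qquad \|\nabla f\|_{L^{p'}(P_0)}=\|F'\|_{L^{p'}(\rho_r)}.
$$
The supremum of the ratio over $F'$ is $\Gamma_p$. By Proposition 3, no smaller constant works in (6). By (4), no smaller constant works for all pairs of point masses either.

**Step 4.** (*Evaluation of the constants.*) Since $\int J_r\,dz=2r$, we have $\int M_r\rho_r\,dz=r^2$, which gives $\Gamma_1$. Evaluating $M_r(0)$ gives $\Gamma_\infty$.

Interpolation yields $\Gamma_p\le\Gamma_1^{1/p}\Gamma_\infty^{1-1/p}$. Conversely, for $r\ge1$ and $|z|\le1/r$, we have $M_r(z)\ge cre^{r^2/2}$ and $\rho_r(z)\ge ce^{-r^2/2}$. These bounds give the stated asymptotics.

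As $\delta\to0$, the decoded laws converge weakly by (3). Lower semicontinuity of $W_1$ gives the constant $R^2/T$ at $\delta=0$, and (7) shows that it is optimal. For the two-point data, $W_p(\pi_0,\pi_{he_1})$ has order $|h|^{1/p}$ as $h\to0$. Hence no finite constant exists at $\delta=0$ when $p>1$. ∎

## D Proof of Corollary 1

Let $Y\sim\mu_T$, and let $\hat Y\sim\nu_T^{(K)}$ be its quantization.

**Part 1** follows from (5) and Proposition 1, since $W_2(\mu_T,\nu_T^{(K)})\le e_K$.

**Part 2.** Let $f$ be scalar and $1$-Lipschitz. Since $\mathbb E[Y\mid\hat Y]=\hat Y$,
$$
\mathbb E_{\mu_\delta}f-\mathbb E_{\nu_\delta^{(K)}}f=\mathbb E\big[Pf(Y)-Pf(\hat Y)-\langle\nabla Pf(\hat Y),Y-\hat Y\rangle\big]. \tag{18}
$$
By Proposition 2, $(P_y)$ is an exponential family with natural parameter $y/(bT)$. For a unit vector $v$ and $V$ as in (3), it follows that
$$
\partial_v^2Pf(y)=(bT)^{-2}\operatorname{Cov}\big(f(V),\zeta^2\big),\qquad \zeta=\langle v,V-\mathbb EV\rangle.
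$$

Put $B^2=s^2+b^2R^2=b(\delta+bR^2)$. Given $X$, the variance of $f(V)$ is at most $s^2$ by the Gaussian Poincaré inequality. Its conditional mean lies in an interval of length $2bR$. Hence $\operatorname{Var}f(V)\le B^2$.

Write $\zeta=b\xi+s\langle v,G\rangle$, where $\xi=\langle v,X-\mathbb EX\rangle$. Then $|\xi|\le2R$ and $\mathbb E\xi^2\le R^2$, so
$$
\operatorname{Var}\zeta^2=b^4\operatorname{Var}\xi^2+4b^2s^2\,\mathbb E\xi^2+2s^4\le4B^4.
$$
Thus $\|\nabla^2Pf\|_{\rm op}\le2B^3/(bT)^2$. Taylor's theorem bounds (18) in absolute value by $B^3e_K^2/(bT)^2$. Taking the supremum over $f$ proves the claim.

**Part 3.** Take $\mu=\mathsf D_0$ and $f(x)=\sqrt{1+|x|^2}$. Since $a>0$, the function $Pf(y)=\mathbb Ef(ay+sG)$ is convex, and its Hessian is uniformly positive definite on $\{|y|\le2\}$. So (18) is at least
$$
c_{\delta,T,d}\;\mathbb E\big[\mathbf 1_{\{|Y|\le1\}}\min\{1,|Y-\hat Y|\}^2\big].
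$$
Any $K$ balls of radius $(2K)^{-1/d}$ cover at most half the volume of the unit ball, and $p_T$ is bounded below on that ball. The last display is therefore at least $c_{\delta,T,d}K^{-2/d}$. ∎
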